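# Unavoidable Minors for the Sherali-Adams, Lovász-Schrijver and Lasserre Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sherali-Adams, Lovász-Schrijver and Lasserre hierarchies find the integer hull of a polytope $K\subseteq[0,1]^n$ in at most $n$ steps. We ask what $K$ must contain if many steps are needed. A *minor* of $K$ is obtained by projecting out variables, complementing variables and adding linear constraints, and the *hereditary rank* of $K$ is the largest rank of a minor. We show that the hereditary Lasserre rank is, up to an additive 1, the largest dimension of a cube minor. For a $0-1$ polytope it equals the VC dimension of the vertex set. The hereditary Sherali-Adams rank is, up to an additive 2, the largest dimension of a standard simplex minor. For the Lovász-Schrijver operators $N$ and $N_+$ one further family of minors is needed, and the two families determine the hereditary rank up to a polynomial. Hence the hereditary ranks of $N$ and $N_+$ are polynomially related. They exceed the hereditary Sherali-Adams rank by a factor $O(\log n)$, which is best possible. For polytopes without $0-1$ points, the Sherali-Adams rank grows at most quadratically with the largest dimension of a cube minor, while the $N_+$-rank admits no bound in this parameter.

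**Keywords:** $0-1$ polytope, lift-and-project, semidefinite relaxation, rank, minor, VC dimension, star number.

## 1 Introduction

Let $K\subseteq[0,1]^n$ be a polytope and let $P(K):=\mathrm{conv}(K\cap\{0,1\}^n)$ be its integer hull. The relaxations $S_t(K)$ of Sherali and Adams (1990), $N^t(K)$ and $N_+^t(K)$ of Lovász and Schrijver (1991), and $Q_t(K)$ of Lasserre (2001) all reach $P(K)$ for $t=n$. The first $t$ at which this happens is the *rank* of $K$, denoted by $r_{\rm SA}$, $r_N$, $r_+$ and $r_{\rm Las}$, respectively. The comparison of these methods by Laurent (2003) gives

$$r_{\rm Las}\le r_{\rm SA}\le r_N,\qquad r_{\rm Las}\le r_+\le r_N. \tag{1}$$

She also shows that $r_{\rm SA}=n$ for two polytopes: the cube with all its corners cut off, and the cube with one corner cut off. On the other hand, she bounds the Lasserre rank of the edge relaxation of the stable set polytope in terms of the stability number alone.

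Are these two examples the only reasons for a large rank, and is the answer the same for each hierarchy? To make the question precise, call a *minor* of $K$ any polytope contained in a coordinate projection of $K$, up to permuting the variables and replacing some $x_i$ by $1-x_i$. The *hereditary ranks* $h_{\rm Las},h_{\rm SA},h_+,h_N$ of $K$ are the largest ranks of its minors. They count the steps that suffice whatever side constraints are added and whatever variables are eliminated.

The answer involves three families of polytopes: the cubes, the standard simplices, and the *necklaces*, which are convex hulls of chains of squares joined at opposite corners. Let $c$ and $s$ be the largest dimensions of a cube minor and of a simplex minor of $K$, and let $\ell$ be the largest number of squares in a necklace minor. We prove that

$$c\le h_{\rm Las}\le c+1,\qquad s\le h_{\rm SA}\le s+2, \tag{2}$$

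$$\max\big(s,\lfloor\log_2(\ell+2)\rfloor-1\big)\le h_+\le h_N\le C(s+1)^2\log_2(s+\ell+2), \tag{3}$$

where $C$ is an absolute constant. None of these bounds involves $n$ or the coefficients of $K$. The upper bounds apply in particular to the ordinary ranks of $K$, whereas the lower bounds concern some minor of $K$.

Thus the simplex, on which Laurent's second example rests, is the only obstruction for the Sherali-Adams hierarchy. When $K$ has no $0-1$ point, we show that $r_{\rm SA}\le 64\max(c,1)^2$, so that her first example is then the only obstruction. The Lovász-Schrijver hierarchy has a further obstruction, and semidefiniteness does not remove it.

We are not aware of earlier work on this question. The closest results are the following. The decomposition theorem of Karlin, Mathieu and Nguyen (2011) bounds $r_{\rm Las}$ in terms of the largest number of coordinates equal to 1 at a point of $K$. That number is at least $c$, and it can be $n$ when $c=1$. Goemans and Tunçel (2001) give sufficient conditions for small Lovász-Schrijver rank, and Au and Tunçel (2016) prove restricted converses to several inclusions between hierarchies. Polytopes of Lasserre rank $n$ are studied by Cheung (2007), Kurpisz, Leppänen and Mastrolilli (2017) and Au and Tunçel (2018). Structural conditions for bounded Chvátal rank are given by Benchetrit et al. (2018). Cornuéjols and Patil (2026) use the word "hereditary" for a different property, the compatibility of a closure with taking faces.

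For a $0-1$ polytope, $c$ is the VC dimension of the vertex set and $s$ is its *star number*, introduced in active learning by Hanneke and Yang (2015). A fractional polytope corresponds to a partial concept class in the sense of Alon et al. (2021). Several of our arguments adapt ideas from learning theory, and these are credited where they are used.

Section 2 contains definitions and preliminary results. Sections 3, 4 and 5 treat the Lasserre, Sherali-Adams and Lovász-Schrijver hierarchies. We derive hereditary converses to (1) in Section 6, and we apply the results to stable sets, cuts and precedence constraints in Section 7.

## 2 Hierarchies and minors

### 2.1 The three hierarchies

Set $V:=\{1,\dots,n\}$, and let $\pi_U$ be the projection on the coordinates in $U\subseteq V$. A *pattern* on $U$ is a vector $\rho\in\{0,1\}^U$, and its size is $|\rho|:=|U|$. Put

$$K|\rho:=\{x\in K\mid \pi_U(x)=\rho\},\qquad F_U(K):=\pi_U(K)\cap\{0,1\}^U,\qquad f_\rho:=\prod_{\rho_i=1}x_i\prod_{\rho_i=0}(1-x_i).$$

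The pattern $\rho$ is *allowed* if $\rho\in F_U(K)$, that is, if the face $K|\rho$ is nonempty. Polynomials are always reduced modulo $x_i^2=x_i$. An affine function is *valid* if it is nonnegative on $K$.

A *Sherali-Adams form of order $t$* is a linear form $L$ on the polynomials of degree at most $t+1$ such that $L(1)=1$ and

$$L(f_\rho g)\ge0\quad\text{for all }|\rho|\le t\text{ and all valid }g.$$

A *Lasserre form of order $t$* is a linear form $L$ on the polynomials of degree at most $2t+2$ such that $L(1)=1$ and

$$L(p^2)\ge0\ \text{ if }\deg p\le t+1,\qquad L(p^2g)\ge0\ \text{ if }\deg p\le t\text{ and }g\text{ is valid}.$$

The sets $S_t(K)$ and $Q_t(K)$ consist of the points $(L(x_1),\dots,L(x_n))$ given by such forms. By Farkas' lemma, these are the sets defined in (Laurent 2003). As $f_\rho^2=f_\rho$, a Lasserre form restricts to a Sherali-Adams form of the same order.

Let $\tilde K$ be the cone generated by $\{1\}\times K$. Then $x\in N(K)$ if there is a symmetric matrix $Y$, indexed by $\{0\}\cup V$, with

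$$Ye_0=\mathrm{diag}(Y)=\tbinom1x,\qquad Ye_j,\ Y(e_0-e_j)\in\tilde K\quad(j\in V).$$

Requiring in addition $Y\succeq0$ defines $N_+(K)$. Both definitions apply to any convex subset of the cube, and $N$ maps polytopes to polytopes. All four hierarchies start from $K$ at $t=0$. They are monotone in $K$ and commute with permuting and complementing variables.

### 2.2 Three families of minors

The *cube* and the *simplex* are

$$C_k:=[0,1]^k,\qquad T_k:=\mathrm{conv}(0,e_1,\dots,e_k).$$

The *necklace* $D_k$ has $k$ pairs of variables $(a_1,b_1),\dots,(a_k,b_k)$. It is the convex hull of the $0-1$ vectors of the form

$$(11,\dots,11,\ \ast\ast,\ 00,\dots,00),$$

where the pair $\ast\ast$ is arbitrary and may be in any of the $k$ positions. Let $c(K)$, $s(K)$ and $\ell(K)$ be the largest $k$ for which $C_k$, $T_k$ and $D_k$, respectively, is a minor of $K$, or 0 if there is none.

Thus $c(K)\ge k$ if all patterns on some $k$-set are allowed. Similarly, $s(K)\ge k$ if some pattern of size $k$ and its $k$ neighbours are allowed; we call these $k+1$ patterns a *star of size $k$*. We have $c(K)\le s(K)$, and the three parameters cannot increase on passing to a minor.

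A *chain* is a set of variables satisfying $x_{i_1}\ge x_{i_2}\ge\cdots$ on $K$. A star uses at most two variables of a chain, since no vector among $000,100,110,111$ has three neighbours in this list. Hence

$$s(K)\le 2w\quad\text{if the variables can be partitioned into $w$ chains.} \tag{4}$$

In particular $s(D_k)\le4$, and clearly $c(T_k)=1$.

### 2.3 Preliminary results

**Lemma 1.** *Let $L$ be a Sherali-Adams form of order $t$. Then $L(f_\rho)\ge0$ for $|\rho|\le t+1$. If $|\rho|\le t$ and $L(f_\rho)>0$, then the point $(L(f_\rho x_i)/L(f_\rho))_{i\in V}$ lies in $K|\rho$, so $\rho$ is allowed.*

PROOF. The first assertion holds because $x_i$ and $1-x_i$ are valid. The point in the second assertion extends $\rho$ and satisfies every valid inequality. ∎

**Lemma 2.** *Let $G\subseteq\{0,1\}^U$ with $s(\mathrm{conv}\,G)\le s$. Every $v\in G$ is the only element of $G$ extending some pattern of size at most $s$.*

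PROOF. Choose a minimal $T\subseteq U$ such that $v$ is the only element of $G$ extending $\pi_T(v)$. For each $i\in T$, some element of $G$ agrees with $v$ on $T\setminus\{i\}$ and differs from it at $i$. This gives a star of size $|T|$. ∎

The next facts are standard (cf. Cook and Dash 2001, Goemans and Tunçel 2001).

**Lemma 3.** *Let $U\subseteq V$ and let $\rho$ range over the patterns on $U$.*

(i) *$N^t(K)|\rho=N^t(K|\rho)$ and $\pi_U(N^t(K))\subseteq N^t(\pi_U(K))$.*

(ii) *$N^{|U|}(K)\subseteq\mathrm{conv}\bigcup_\rho K|\rho$.*

(iii) *$r_N(K)\le t+r_N(N^t(K))$ and $r_N(K)\le|U|+\max_\rho r_N(K|\rho)$.*

(iv) *Let $\mu$ be a probability distribution on $\{0,1\}^V$. If all its conditional means given the value of one variable lie in $N_+^t(K)$, then its mean lies in $N_+^{t+1}(K)$.*

PROOF. If $Ye_0=Ye_j+Y(e_0-e_j)$ lies in a face of $\tilde K$, then so do both summands. This gives the first part of (i), and the second follows by taking principal submatrices. The same decomposition gives (ii) for $|U|=1$, and induction gives the general case. The first part of (iii) is clear. For the second, apply (ii) to $N^r(K)$ with $r:=\max_\rho r_N(K|\rho)$. For (iv), take $Y:=\sum_v\mu(v)\binom1v\binom1v^T$. ∎

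## 3 The Lasserre hierarchy

A missing pattern on $U$ expresses $\prod_{i\in U}x_i$ through monomials of lower degree, as in Smolensky's (1997) proof of Sauer's lemma. We combine this with the flatness argument of moment theory (Curto and Fialkow 2000), which we give in full.

**Theorem 4.** (i) *$r_{\rm Las}(K)\le c(K)+1$.*

(ii) *Suppose that every set $U$ of size $t+1$ carries a pattern $\rho$ such that $\sum_{i\in U}|x_i-\rho_i|\ge1$ holds on $K$. Then $r_{\rm Las}(K)\le t$.*

PROOF. Let $L$ be a Lasserre form of order $t$, where $t:=c(K)+1$ in case (i). We first show that

$$\text{every set $U$ of size $t+1$ carries a pattern $\rho$ with } L(f_\rho)=0. \tag{5}$$

In case (i), take a pattern $\tau$ on a $t$-subset of $U$ that is not allowed. By Lemma 1, $L(f_\tau)=0$, and both extensions of $\tau$ to $U$ satisfy (5). In case (ii), the function $g:=\sum_{i\in U}|x_i-\rho_i|-1$ is affine on the cube and valid. If $\tau$ is $\rho$ with one coordinate deleted, then $f_\tau g=-f_\rho$, which gives (5).

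Let $H$ be the space of polynomials of degree at most $t+1$, modulo the null vectors of the form $\langle p,q\rangle:=L(pq)$. The polynomials $f_\rho$ in (5) are null vectors. Hence each element of $H$ has a representative of degree at most $t$. For $p,q$ of degree at most $t$ we have $\langle x_ip,q\rangle=\langle p,x_iq\rangle$. Therefore $p\mapsto x_ip$ induces a well-defined self-adjoint operator $X_i$ on $H$. The identity $\langle X_ip,X_jq\rangle=L(x_ix_jpq)$ shows that these operators commute and that $X_i^2=X_i$.

Thus $H$ is an orthogonal sum of subspaces $H_v$ $(v\in\{0,1\}^V)$ on which $X_i$ acts as the scalar $v_i$. If $p$ has degree at most $t$ and represents a nonzero element of $H_v$, then $g(v)\langle p,p\rangle=L(p^2g)\ge0$ for all valid $g$, so $v\in K$. Write $1=\sum_vp_v$ with $p_v\in H_v$. Then $\sum_v\|p_v\|^2=1$ and $L(x_i)=\sum_v\|p_v\|^2v_i$, so the point given by $L$ lies in $P(K)$. ∎

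A polytope with $M\ge1$ vertices has at most $M$ pairwise disjoint nonempty faces. So $c(K)\le\log_2M$, and its Lasserre rank is at most $1+\log_2M$.

The matching lower bound comes from a known example (see Kurpisz, Leppänen and Mastrolilli 2017, Au and Tunçel 2018).

**Example 5.** For $k\ge1$, let $J$ consist of the points of $C_k$ at $\ell_1$-distance at least $\epsilon:=2^{-k-1}$ from every vertex, so $P(J)=\emptyset$. A polynomial $p$ of degree at most $k-1$ has zero alternating sum over the cube. Hence $p(v)^2\le2^k\sum_{u\ne v}p(u)^2$, and

$$\sum_u(\|u-v\|_1-\epsilon)\,p(u)^2\ge0$$

for each vertex $v$. The uniform distribution is therefore a Lasserre form of order $k-1$, and $r_{\rm Las}(J)=k$. Note that $c(J)=s(J)=k-1$, as $J$ contains the midpoints of the edges of the cube.

**Corollary 6.** *$c(K)\le h_{\rm Las}(K)\le c(K)+1$. If $K$ is a $0-1$ polytope, then $h_{\rm Las}(K)=c(K)$.*

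PROOF. The inequalities follow from Theorem 4(i) and Example 5. If $K$ is a $0-1$ polytope and $\rho$ is not allowed, then $\sum_i|x_i-\rho_i|\ge1$ holds at all vertices of $K$. So Theorem 4(ii) applies to every minor, with $t=c(K)$. ∎

## 4 The Sherali-Adams hierarchy

### 4.1 Finding the integer hull

**Example 7.** Let $J:=\{x\in T_k\mid\sum_ix_i\ge\frac12\}$, a variant of Example 18 in (Laurent 2003), which goes back to Cook and Dash (2001). Take the uniform distribution on $0,e_1,\dots,e_k$. Its mean is not in $P(J)$, while all its conditional means given at most $k-1$ variables lie in $J$. It therefore defines a Sherali-Adams form of order $k-1$, and $r_{\rm SA}(J)=k$. By Lemma 3(iv), also $r_+(J)=k$.

Conversely, we show that local distributions without a large star can always be glued together. We identify a pattern $\rho$ with the face of the cube that it defines, and call $L(f_\rho)$ the *mass* of this face.

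**Lemma 8.** *Let $m\ge4$, and let $L$ be a linear form on the polynomials of degree at most $m-1$ in $m$ variables, with $L(f_\rho)\ge0$ for $|\rho|\le m-1$. If $L$ is not given by a nonnegative measure on $\{0,1\}^m$, then the patterns of positive mass include a star of size $m-3$.*

PROOF. Extend $L$ arbitrarily to the monomial of degree $m$. For a vertex $v$, set $\phi(v):=L(f_v)$ if $v$ has even weight and $\phi(v):=-L(f_v)$ if it has odd weight. The other extensions are obtained by adding a constant to $\phi$. An edge $uv$ of the cube, with $u$ even, has mass $\phi(u)-\phi(v)\ge0$. Consequently, every face on which $\phi$ is not constant has positive mass.

If $\phi(u)\ge\phi(v)$ for all even $u$ and all odd $v$, then adding a suitable constant gives a nonnegative measure. So there are an even $u$ and an odd $v$ with $\phi(u)<\phi(v)$. Choose them at minimum distance $d$. Then $d$ is odd and $d\ge3$.

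Suppose $d=3$. For each of the $m-3$ coordinates $i$ in which $u$ and $v$ agree,

$$\phi(u\oplus e_i)\le\phi(u)<\phi(v)\le\phi(v\oplus e_i).$$

Hence the 3-face spanned by $u,v$ and its $m-3$ parallel neighbours have positive mass.

Suppose $d\ge5$. By minimality, $\phi\ge\phi(v)$ at the even vertices within distance $d-2$ of $v$, and $\phi\le\phi(u)$ at the odd vertices within distance $d-2$ of $u$. On a shortest path from $v$ to $u$, take the edge whose ends are at distances 2 and 3 from $v$. This edge and each of its $m-1$ parallel neighbours has its even end within distance 3 of $v$, and its odd end within distance $d-2$ of $u$. So these edges form a star of size $m-1$ with positive masses. Deleting two of its coordinates finishes the proof. ∎

**Theorem 9.** *$r_{\rm SA}(K)\le s(K)+2$. Hence $s(K)\le h_{\rm SA}(K)\le s(K)+2$.*

PROOF. Set $s:=s(K)$ and let $L$ be a Sherali-Adams form of order $s+2$. By Lemma 1, the patterns of positive mass include no star of size $s+1$.

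Suppose that $L$ has been defined up to degree $k$, where $s+3\le k<n$, with all masses nonnegative. A larger star of positive masses would restrict to one of size $s+1$. Hence Lemma 8, applied separately to each set $U$ of size $k+1$, gives a value of $L(\prod_{i\in U}x_i)$ for which all patterns on $U$ have nonnegative mass. By induction, $L$ is given by a probability distribution $\mu$ on $\{0,1\}^V$.

The support $G$ of $\mu$ satisfies $s(\mathrm{conv}\,G)\le s$. For $v\in G$, take a pattern $\rho$ as in Lemma 2. Then $\mu(v)g(v)=L(f_\rho g)\ge0$ for all valid $g$, so $v\in K$. Thus $S_{s+2}(K)=P(K)$. The lower bound on $h_{\rm SA}$ follows from Example 7. ∎

### 4.2 Polytopes without $0-1$ points

The next proof adapts the exchange argument by which Hu, Wu, Li and Wang (2017) bound the recursive teaching dimension. The point is that their argument involves few variables at a time, so local distributions can replace the counting measure.

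**Theorem 10.** *If $K$ has no $0-1$ point and $c:=\max(c(K),1)$, then $r_{\rm SA}(K)\le64c^2$.*

PROOF. Set $t:=64c^2$. We may assume $n>t$. Suppose that $L$ is a Sherali-Adams form of order $t$. It defines consistent probabilities for all events involving at most $t$ variables, and we regard patterns as events. For $j=8c,8c-1,\dots,1$ we construct a pattern $\sigma_j$ of positive probability and of size at most $\sum_{i=j}^{8c-1}2i$, such that

$$\text{every set of at most $j$ variables carries at most $(3/2)^j$ patterns $\alpha$ with }\Pr(\sigma_j\wedge\alpha)>0. \tag{6}$$

All events below involve at most $8c(8c-1)+8c=t$ variables.

Let $\sigma_{8c}$ be empty. By Sauer's (1972) lemma, a set of at most $8c$ variables carries at most $\sum_{i\le c}\binom{8c}{i}\le(8e)^c\le(3/2)^{8c}$ allowed patterns. So (6) follows from Lemma 1.

Given $\sigma:=\sigma_{j+1}$, choose a pattern $\tau$ of size at most $2j$ for which $\Pr(\sigma\wedge\tau)$ is positive and smallest. By extending $\tau$ we may assume $|\tau|=2j$. Set $\sigma_j:=\sigma\wedge\tau$, and suppose that (6) fails for a set $Z$, with $p>(3/2)^j$ patterns $\alpha$.

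Say that such an $\alpha$ *forces* a variable $i$ of $\tau$ if $\Pr(\sigma\wedge\alpha\wedge(x_i\ne\tau_i))=0$. Fewer than $3p/2$ patterns on $Z\cup\{i\}$ have positive probability jointly with $\sigma$. Hence more than half of the $p$ patterns force $i$. By averaging, some $\alpha$ forces more than $j$ variables of $\tau$. Delete these from $\tau$ and add $\alpha$. The resulting pattern $\tau'$ has size at most $2j$, and since $p\ge2$,

$$0<\Pr(\sigma\wedge\tau')=\Pr(\sigma\wedge\tau\wedge\alpha)<\Pr(\sigma\wedge\tau).$$

This contradicts the choice of $\tau$ and proves (6).

For $j=1$, (6) says that every variable is determined given $\sigma_1$. Lemma 1 then gives a $0-1$ point of $K$, a contradiction. ∎

## 5 The Lovász-Schrijver hierarchy

### 5.1 Two lower bounds

In Lemma 3(iv), only the mean of a distribution is passed from one round to the next. The distribution may therefore be replaced after each round by another one with the same mean. Both constructions below use this freedom.

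**Proposition 11.** *Let $r,w\ge1$ and $k:=2^{r+1}-2$. The product $D_k^w$ of $w$ necklaces contains a polytope $J$ with $r_+(J)\ge wr$.*

PROOF. The vertices of $D_k$ are the *joints* $z_0,\dots,z_k$ and the *side vertices* $p_j,q_j$ $(1\le j\le k)$. Here $z_j$ has its first $j$ pairs equal to $11$ and the others equal to $00$, while $p_j$ and $q_j$ have $j$-th pair $10$ and $01$. Since $z_{j-1}+z_j=p_j+q_j$, we have

$$z_{j+1}-z_{j-1}=p_{j+1}+q_{j+1}-p_j-q_j. \tag{7}$$

The function $\psi:=\sum_j(-1)^{j+1}(a_j+b_j)$ equals 0 at the $2^r$ even joints, 1 at the side vertices, and 2 at the odd joints. Let $\Psi$ be the sum of $\psi$ over the $w$ factors, and set

$$J:=\{x\in D_k^w\mid\Psi(x)\ge\tfrac12\}.$$

A vertex of $D_k^w$ is *bad* if all its components are even joints, and *good* otherwise. The good vertices are the $0-1$ points of $J$, and they satisfy $\Psi\ge1$.

A *box* is a product $B=I_1\times\dots\times I_w$, where $I_i$ consists of $2^{h_i}$ consecutive even joints. Its *height* is $\sum_ih_i$. Let $G(B)$ consist of the vertices obtained from a point of $B$ by replacing one component, say the $i$-th, by a side vertex lying between two joints of $I_i$. Then $\Psi=1$ on $G(B)$.

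*Claim.* Let $B$ have height $h\ge1$ and let $z\in B$. Let $\mu$ be a probability distribution on $z$ and the good vertices, with $\mu(u)\ge h\mu(z)$ for all $u\in G(B)$. Then the mean of $\mu$ lies in $N_+^{h-1}(J)$.

For $h=1$, the set $G(B)$ is nonempty, so $\mu(z)\le\frac12$ and the mean lies in $J$. Let $h\ge2$, and choose $z'\in B$ whose $i$-th component is a median of $I_i$ for every $i$. Applying (7) in one factor after another writes $z-z'$ as a $\pm1$ combination of distinct points of $G(B)$, with coefficient sum zero. We can therefore move the weight of $z$ to $z'$ without changing the mean. The new distribution $\mu'$ satisfies $\mu'(u)\ge(h-1)\mu'(z')$ on $G(B)$.

Condition $\mu'$ on the value of one variable. If this value disagrees with $z'$, the conditional mean lies in $P(J)$. Otherwise, the variable separates only one interval $I_i$, into at most two subintervals, and the one containing the median has at least half of its joints. So there is a box $B'\subseteq B$ of height $h-1$, containing $z'$, such that all points of $B'$ and $G(B')$ take the given value. By induction the conditional mean lies in $N_+^{h-2}(J)$. Lemma 3(iv) now proves the claim.

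Apply the claim to the full box, of height $wr$, with $\mu$ supported on $G(B)\cup\{z\}$ and $\mu(z)>0$. The mean has $\Psi<1$, so $N_+^{wr-1}(J)\ne P(J)$. ∎

The second construction shows that Theorem 10 has no analogue for $N_+$.

**Proposition 12.** *For every $t\ge1$ there is a polytope $K$ without $0-1$ points such that $c(K)\le2$ and $N_+^t(K)\ne\emptyset$.*

PROOF. We identify sets with their incidence vectors. Let $d_0:=t+1$. For $i\ge1$, let $H_i$ be a $d_{i-1}$-regular graph of girth at least 5 (Erdős and Sachs 1963), and let $d_i$ be its number of nodes. Let $\mathcal F_0$ consist of the subsets of size at most one of a $d_0$-set. For each node $u$ of $H_i$, place a copy $\mathcal F^u$ of $\mathcal F_{i-1}$ on its neighbours, and set

$$\mathcal F_i:=\{\emptyset\}\cup\{\{u\}\cup X\mid u\text{ a node of }H_i,\ X\in\mathcal F^u\}.$$

This family contains all singletons and all edges of $H_i$.

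We show by induction that no 3-set $Z$ is such that $Z$ and its three pairs are all intersections of $Z$ with members of $\mathcal F_i$. This is clear for $i=0$. Suppose $Z\subseteq\{u\}\cup X$ with $X\in\mathcal F^u$. By the girth condition, every member containing two neighbours of $u$ has the form $\{u\}\cup X'$ with $X'\in\mathcal F^u$. If $u\in Z$, the pair $Z\setminus\{u\}$ therefore does not occur. If $u\notin Z$, all four intersections would occur in $\mathcal F^u$. Hence $c(\mathrm{conv}\,\mathcal F_i)\le2$.

Say that $x$ *survives $j$ rounds in $\mathcal F_i$* if $x\in N_+^j(K)$ for some polytope $K\subseteq\mathrm{conv}\,\mathcal F_i$ without $0-1$ points. The convex hull of finitely many such polytopes again has no $0-1$ point. So, by Lemma 3(iv), a mean survives $j$ rounds if its conditional means survive $j-1$ rounds. We claim that, for $0\le j\le i\le t$, every $x\in\mathbb R_+^{d_i}$ with coordinate sum less than 1 and at most $t-j$ zero coordinates survives $j$ rounds in $\mathcal F_i$. The case $i=j=t$ proves the proposition.

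For $j=0$ take $K=\{x\}$; note that $x\ne0$ as $d_i>t$. For $j\ge1$, give a small weight $\eta>0$ to each edge of $H_i$ inside the support of $x$. Complete this to a distribution with mean $x$, using positive weights on $\emptyset$ and on the singletons in the support.

Given $x_u=0$, the mean has at most one more zero coordinate, and its sum is less than 1 for small $\eta$. Given $x_u=1$, the mean is $e_u+x'$, where $x'$ is supported on the neighbours of $u$, has sum $O(\eta)$, and vanishes on at most $t-j$ of them. Induction applies in $\mathcal F_i$ in the first case and in $\mathcal F^u$ in the second, since $N_+$ commutes with appending constant $0-1$ coordinates. ∎

### 5.2 An upper bound depending on the dimension

A variable is *free* in a polytope $J$ if it takes both values 0 and 1 on $J$. Let $A(J)$ be the set of free variables. The next lemma uses the sample compression argument of Littlestone and Warmuth (1986). For sets of $0-1$ vectors, bounds of this kind in terms of the star number are known (Hanneke and Yang 2015, Hanneke 2024). The second polytope $K'$ is needed here because an allowed pattern of a fractional polytope may have no allowed extension.

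**Lemma 13.** *Let $s\ge\max(s(K),1)$ and $q\ge2$ be integers, and set $m:=3sq^2$. Let $K'\subseteq K$ be a polytope with $\pi_W(K')\subseteq\mathrm{conv}\,F_W(K)$ whenever $|W|\le m$. For every probability distribution $\nu$ on $V$ there is a set $W$ with $|W|\le m$ such that*

$$\nu(A(K'|\rho))<1/q\quad\text{for all patterns $\rho$ on $W$}.$$

PROOF. Draw $m$ variables independently from $\nu$, and let $W$ be the set drawn. Fix at most $s$ positions in the sample and a value 0 or 1 for each. There are at most $(2em/s)^s=(6eq^2)^s$ such choices. If consistent, a choice defines a pattern $\tau$. The probability that $\nu(A(K'|\tau))\ge1/q$ and that all other draws miss $A(K'|\tau)$ is at most $e^{-(m-s)/q}=e^{-s(3q-1/q)}$. As $6eq^2<e^{3q-1/q}$, there is a sample for which this happens for no choice.

Let $\rho$ be a pattern on $W$ with $K'|\rho\ne\emptyset$. By Lemma 2, $\rho$ is the only element of $F_W(K)$ extending some $\tau$ of size at most $s$. The hypothesis on $K'$ gives $K'|\tau=K'|\rho$. No variable of $W$ is free in this face, so $\nu(A(K'|\rho))<1/q$. ∎

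**Lemma 14.** *Let $s\ge\max(s(K),1)$ and $h\ge0$ be integers, and let $W\subseteq V$ with $|W|\le12s\cdot2^h$. Suppose that every polytope contained in a face $K|\rho$, with $\rho$ a pattern on $W$, has $N$-rank at most $r$. Then $r_N(K)\le r+25s(h+1)$.*

PROOF. We use induction on $h$. If $|W|\le12s$, apply Lemma 3(iii). Otherwise set $K':=N^{12s}(K)$. By Lemma 3(ii), we can apply Lemma 13 with $q=2$ and $\nu$ uniform on $W$. This gives a set $Z$ with $|Z|\le12s$ such that $W_\tau:=W\cap A(K'|\tau)$ has size less than $|W|/2$ for every pattern $\tau$ on $Z$.

Set $K_\tau:=N(K'|\tau)$. By Lemma 3(ii), each variable in $W\setminus W_\tau$ is identically 0 or identically 1 on $K_\tau$. So the induction hypothesis applies to $K_\tau$ and $W_\tau$, and $r_N(K_\tau)\le r+25sh$. By Lemma 3(iii),

$$r_N(K)\le12s+12s+1+\max_\tau r_N(K_\tau)\le r+25s(h+1).$$ ∎

**Theorem 15.** *If $s(K)\le s$ for an integer $1\le s\le n$, then $h_N(K)\le25s\log_2(2n/s)$.*

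PROOF. Apply Lemma 14 to a minor of $K$, with $W$ the set of all its variables, $r=0$ and $h=\max(0,\lceil\log_2(n/(12s))\rceil)$. ∎

### 5.3 An upper bound independent of the dimension

We now show that, for bounded $s$, only necklaces can make the rank large. We first treat polytopes with no square minor, for which the inclusion $S_t(K)\subseteq N^t(K)$ has a converse.

**Proposition 16.** *If $c(K)\le1$, then $N^{2t+1}(K)\subseteq S_t(K)$ for all $t$. In particular, $r_N(K)\le2s(K)+5$.*

PROOF. On $F_W(K)$, each product $x_ix_j$ agrees with an affine function, because some pattern on $\{i,j\}$ is not allowed. Hence every function on $F_W(K)$ is affine, and $F_W(K)$ is affinely independent.

Let $x\in N^{t+1}(K)$ and $|W|\le t+1$. By Lemma 3(ii), $\pi_W(x)$ is the mean of a distribution on $F_W(K)$, and this distribution is unique. By uniqueness, these distributions have consistent marginals and depend affinely on $x$. They define a linear form $L_x$ on the polynomials of degree at most $t+1$.

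Now let $x\in N^{2t+1}(K)$ and $|U|\le t$. By Lemma 3(ii), $x$ is a convex combination $\sum_\rho\lambda_\rho x^\rho$ of points $x^\rho\in N^{t+1}(K)|\rho$, where $\rho$ ranges over patterns on $U$. For valid $g$, the value $L_x(f_\rho g)$ equals $\lambda_\rho g(x^\rho)\ge0$ if $\rho$ occurs, and 0 otherwise. Thus $x\in S_t(K)$. The last assertion follows from Theorem 9. ∎

The next lemma extracts a necklace from many separate squares. Its last step is the usual passage from large homogeneous pairs to a large homogeneous set (cf. Alon et al. 2005).

**Lemma 17.** *Let $s:=s(K)\ge1$ and $\ell:=\ell(K)$. Let $U$ be the union of disjoint pairs of variables $E_1,\dots,E_k$, and let $u_1,\dots,u_k$ be patterns on $U$. Suppose that, for each $j$, the four patterns agreeing with $u_j$ outside $E_j$ are allowed. If $k\ge2^{(48s+4)h}$ for an integer $h\ge0$, then $2^h\le s^{12}\ell^4$.*

PROOF. Order each pair, and write $u_j(i)\in\{0,1\}^2$ for the value of $u_j$ on $E_i$. For $\alpha,\beta\in\{0,1\}^2$, a sequence of distinct indices has *type* $(\alpha,\beta)$ if $u_j(i)=\alpha$ whenever $j$ precedes $i$, and $u_j(i)=\beta$ whenever $j$ follows $i$. Let $\Lambda(I)$ be the product, over the 16 types, of the largest length of a sequence of that type within an index set $I$.

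If $\alpha$ and $\beta$ agree in one position, the variables in that position along the sequence carry a star. So the length is at most $s$. For the other four types, complementing variables gives $\alpha=00$ and $\beta=11$. The allowed patterns then include all vertices of a necklace, so the length is at most $\ell$. Hence $\Lambda(I)\le s^{12}\ell^4$.

Set $\Gamma:=2^{48s+4}$. We show that $|I|\ge\Gamma^h$ implies $\Lambda(I)\ge2^h$. This is clear for $h=0$. For $h\ge1$, take disjoint $I_1,I_2\subseteq I$ of size $\Gamma^h/2$. Apply Lemma 13 with both polytopes equal to $\mathrm{conv}(u_1,\dots,u_k)$, with $q=4$, and with $\nu$ uniform on the variables of the pairs $E_i$, $i\in I_2$. We obtain a set $W$ of size at most $48s$.

Keep in $I_1$ a fraction at least $2^{-48s}$ of the indices $j$, for which the patterns $u_j$ agree on $W$. For at least half of the indices $i\in I_2$, neither variable of $E_i$ is free in the corresponding face, so $u_j(i)$ does not depend on $j\in I_1$. Keeping at least one eighth of $I_2$, we arrange that $u_j(i)$ has a constant value $\alpha$ for $j\in I_1$, $i\in I_2$. Repeating this with $I_1$ and $I_2$ exchanged gives a constant value $\beta$ for $j\in I_2$, $i\in I_1$. Both sets still have size at least $\Gamma^{h-1}$.

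Sequences of type $(\alpha,\beta)$ in $I_1$ and $I_2$ can be concatenated. Hence $\Lambda(I)\ge\Lambda(I_1)+\Lambda(I_2)\ge2^h$. ∎

**Theorem 18.** *There is an absolute constant $C$ such that every polytope $K\subseteq[0,1]^n$, with $s:=s(K)$ and $\ell:=\ell(K)$, satisfies*

$$\max\big(s,\lfloor\log_2(\ell+2)\rfloor-1\big)\le h_+(K)\le h_N(K)\le C(s+1)^2\log_2(s+\ell+2).$$

PROOF. The lower bound follows from Example 7 and from Proposition 11 with $w=1$. The upper bound is monotone in $s$ and $\ell$, so it suffices to prove it for $r_N(K)$. By Proposition 16 we may assume $c(K)\ge2$, so that $s\ge2$ and $\ell\ge1$. Set

$$h:=\lfloor\log_2(s^{12}\ell^4)\rfloor+1,\quad k:=2^{(48s+4)h},\quad q:=2k^2,\quad m:=3sq^2,\quad R:=25s(\lceil\log_2m\rceil+1).$$

Then $R=O(s^2\log(s\ell))$. By Lemma 14, every minor of $K$ with at most $m$ variables has $N$-rank at most $R$. So Lemma 3(i) gives

$$\pi_W(N^R(J))\subseteq\mathrm{conv}\,F_W(J)\quad\text{for all polytopes }J\subseteq K\text{ and all }|W|\le m. \tag{8}$$

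Set $K':=N^R(K)$ and $K'':=N^R(K')$. A *square* is a pair $(\rho,E)$, where $\rho$ is any pattern and $E$ is a pair of variables with $\pi_E(K''|\rho)=[0,1]^2$. We claim that there is a probability distribution $\nu$ on $V$ with

$$\nu(A(K'|\rho))\ge1/q\quad\text{for every square }(\rho,E). \tag{9}$$

Suppose not. By the minimax theorem, there is a distribution on the squares under which each variable belongs to $A(K'|\rho)$ with probability less than $1/q$. Draw $k$ squares $(\rho_j,E_j)$ independently. Since $2k(k-1)<q$, some outcome satisfies

$$E_i\cap A(K'|\rho_j)=\emptyset\quad\text{for all }i\ne j. \tag{10}$$

As $E_j\subseteq A(K'|\rho_j)$, the pairs $E_j$ are disjoint. Their union $U$ has size $2k\le m$. We have $K''|\rho_j=N^R(K'|\rho_j)$, so (8) shows that each of the four patterns on $E_j$ extends to an element of $F_U(K'|\rho_j)$. By (10), these four elements agree outside $E_j$. Lemma 17 now contradicts the choice of $h$, which proves (9).

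By (8), we can apply Lemma 13 to $K'\subseteq K$ and $\nu$. It gives a set $W$ of size at most $m$ such that, in view of (9), no pattern $\rho$ on $W$ occurs in a square. That is, $c(K''|\rho)\le1$ for all these $\rho$. By Proposition 16, every polytope contained in such a face has $N$-rank at most $2s+5$. Lemma 14 gives $r_N(K'')\le2s+5+R$, and hence $r_N(K)\le3R+2s+5$. ∎

## 6 Comparing the hereditary ranks

Corollary 6 and Theorems 9 and 18 establish (2) and (3). In each of the three families, every member is a minor of the next one, so we obtain the following classification.

**Corollary 19.** *Let $\mathcal K$ be a class of polytopes, each contained in a unit cube, that is closed under taking minors.*

(i) *$\mathcal K$ has bounded Lasserre rank if and only if it omits some cube $C_k$.*

(ii) *$\mathcal K$ has bounded Sherali-Adams rank if and only if it omits some simplex $T_k$.*

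(iii) *$\mathcal K$ has bounded $N$-rank if and only if it has bounded $N_+$-rank, if and only if it omits some simplex $T_k$ and some necklace $D_k$.*

(iv) *The members of $\mathcal K$ without $0-1$ points have bounded Sherali-Adams rank if and only if $\mathcal K$ omits some cube $C_k$.*

PROOF. Parts (i) to (iii) follow from (2) and (3). Part (iv) follows from Theorem 10, Example 5 and (1). ∎

The minors of the simplices separate (i) from (ii), and the minors of the necklaces separate (ii) from (iii). In particular, $h_{\rm SA}$ and $h_+$ are not bounded in terms of $h_{\rm Las}$. The other two inequalities in (1) have hereditary converses.

**Corollary 20.** *Let $K\subseteq[0,1]^n$ be a nonempty polytope other than a single $0-1$ point. Then*

$$h_N(K)=O\big(h_+(K)^3\big),\qquad h_N(K)\le25\,h_{\rm SA}(K)\log_2\frac{2n}{h_{\rm SA}(K)}.$$

*The second bound is attained up to a constant factor by products of necklaces, even with $h_+$ in place of $h_N$.*

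PROOF. Since $K$ contains a fractional point, its hereditary ranks are at least 1. By Theorem 18, $s\le h_+$ and $\log_2(\ell+2)<h_++2$, which gives the first bound. The second is Theorem 15 with $s:=h_{\rm SA}(K)$. For $K=D_k^w$ with $k=2^{r+1}-2$, we have $n=2kw$, and $2w\le h_{\rm SA}\le4w+2$ by (4) and Theorem 9. The bound is then $O(wr)$, while $h_+\ge wr$ by Proposition 11. ∎

The first bound has no analogue for ordinary ranks: the edge relaxation of a clique on $n\ge3$ nodes has $r_+=1$ and $r_N=n-2$ (Lovász and Schrijver 1991).

**Remark 21.** Example 5 shows that the values $c+1$ and $s+1$ occur in (2), but we do not know whether $s+2$ does. For fixed $s$, Theorem 18 determines the order of growth in $\ell$, and we do not claim that its dependence on $s$ is optimal. We have also not found the unavoidable minors for $N$ and $N_+$ on polytopes without $0-1$ points. By Proposition 12, cubes alone do not suffice.

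## 7 Three applications

### 7.1 Application to the stable set polytope

Let $G$ be a graph with $n$ nodes and stability number $\alpha(G)$. Let $\mathrm{FR}(G)$ consist of the points of $[0,1]^n$ with $x_i+x_j\le1$ for all edges $ij$. Every set of $\alpha(G)+1$ nodes contains an edge, so Theorem 4(ii) applies to all minors with $t=\alpha(G)$. Moreover, $\mathrm{FR}(G)$ contains $T_n$ and has $C_{\alpha(G)}$ as a face. Therefore

$$h_{\rm Las}(\mathrm{FR}(G))=\alpha(G),\qquad h_{\rm SA}(\mathrm{FR}(G))=h_+(\mathrm{FR}(G))=h_N(\mathrm{FR}(G))=n.$$

Without side constraints, $r_+\le\alpha(G)$ (Lovász and Schrijver 1991), and $r_{\rm Las}\le\alpha(G)-1$ when $\alpha(G)\ge2$ (Laurent 2003). Arbitrary side constraints thus raise the second bound by one, while they raise the first to $n$.

### 7.2 Application to the cut polytope

Let $G=(V_G,E)$ be a connected graph. In $0-1$ variables, the relaxation $\mathrm{MET}(G)\subseteq[0,1]^E$ of the cut polytope is defined by $x(D)-x(Z\setminus D)\le|D|-1$ for all circuits $Z$ and all $D\subseteq Z$ of odd size. Every pattern on a spanning tree extends to a cut, so $c\ge|V_G|-1$.

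Now consider a minor with variable set $U\subseteq E$. Once the edges of a maximal forest in $U$ have $0-1$ values, the circuit inequalities fix all other variables to $0-1$ values. Lemma 3(iii) gives $r_N\le|V_G|-1$. Hence all four hereditary ranks of $\mathrm{MET}(G)$ equal $|V_G|-1$.

### 7.3 Application to precedence constraints

Consider a partial order of width $w$ on $n\ge2w$ elements, and the $0-1$ polytope

$$K:=\{x\in[0,1]^n\mid x_i\ge x_j\text{ whenever }i\prec j\}.$$

All patterns on $U$ are allowed precisely when $U$ is an antichain, so $c(K)=w$. By Dilworth's theorem and (4), $s(K)\le2w$. Hence

$$h_{\rm Las}(K)=w,\qquad h_{\rm SA}(K)\le2w+2,\qquad h_N(K)\le50w\log_2(n/w).$$

The necklace $D_k$ is the polytope of this kind for $k$ stacked antichains of size two. Products of necklaces therefore show that the logarithmic factor cannot be removed, even for $N_+$.
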